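# Smoothness Thresholds for Quasi-Bayesian Instrumental Variable Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** The contraction theory of quasi-Bayesian dual instrumental variable (IV) regression assumes a sup-norm embedding, which for Matérn priors means smoothness above $d/2$. In ordinary regression this restriction can be removed. We show that in IV regression it cannot, and we locate three thresholds. For general first-stage models, the contraction theorem fails at every smoothness below $d/2$. For kernel first stages it extends down to an explicit, sharp threshold; further down, the quasi-posterior can diverge on noiseless, unconfounded data. Below a third threshold no estimator attains the classical rate of Chen and Reiss, even with a known operator and bounded residuals. We determine the minimax rate there up to logarithms.

## 1 Introduction

IV regression recovers a structural function $f_0$ from the restriction $\mathbb E(y-f_0(x)\mid z)=0$. Wang, Zhou, Ren and Zhu (2021, henceforth WZRZ) combine a Gaussian process (GP) prior with the dual objective of Dikkala et al. (2020). For regularity $b$ and degree of ill-posedness $p$, their quasi-posterior contracts at the rate $\epsilon_n^2=n^{-b/(b+2p+1)}$. This matches the lower bound of Chen and Reiss (2011), so any improvement must come from the assumptions.

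One assumption looks particularly technical. A power of the prior's reproducing kernel Hilbert space (RKHS) must embed into $L_\infty$. For a Matérn prior of smoothness $bd/2$ in dimension $d$, this reads $b>1$, which excludes any fixed smoothness once $d$ is large. The same restriction has since been removed from kernel ridge regression (Zhang et al., 2023) and from GP regression with a bounded truth (Rosa, 2025).

In this work we show that the restriction reflects a real obstruction in IV regression. Put
$$a=b+2p,\qquad \gamma=\frac{(1+b)(a-1)}{2a}.$$
For Matérn priors, with the other assumptions of WZRZ in force, we obtain the following.

| Procedure | Attains $\epsilon_n$ if | Can be polynomially slower if |
|---|---|---|
| Quasi-posterior, general first stage | $b>1$ (WZRZ) | $b<1$ (Theorem 3) |
| Quasi-posterior, kernel first stage | $\gamma<b$ (Theorem 1) | $\gamma>b$ (Theorem 2) |
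| Best estimator, kernel first stage | $\gamma<b(a+1)$ (Theorem 4) | $\gamma>b(a+1)$ (Theorem 4) |

When $\gamma>b(b+2)$ the kernelized quasi-posterior can diverge. When $\gamma>b(a+1)$ the minimax squared error is $n^{-b(1+b)/(a+1+\gamma)}$ up to logarithms. For the Matérn-$1/2$ kernel with $p=1$, the three failures begin at $d=2$, $3$ and $11$, and divergence occurs from $d=8$ on.

Section 2 fixes notation, Section 3 states the results, and Section 4 reviews related work. All proofs are in the appendix.

## 2 Notations and Setup

We observe i.i.d. data $\mathcal D=(X,Y,Z)=\{(x_i,y_i,z_i)\}_{i\le n}$ with $y=f_0(x)+u$. Write $Ef=\mathbb E(f(x)\mid z=\cdot)$. The prior is $\Pi=\mathcal{GP}(0,k_x)$, with RKHS $\mathcal H$, Mercer eigenvalues $\lambda_m$, and eigenfunctions $\varphi_m$ forming an orthonormal basis of $L_2(P(dx))$. Let $P_m$ project onto the first $m$ of them, and set
$$\|f\|_{(t)}^2=\sum_m m^t\langle f,\varphi_m\rangle_2^2,\qquad \bar{\mathcal H}=\{f:\|f\|_{(b)}<\infty\},\qquad J=n^{1/(a+1)}.$$
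Thus $\epsilon_n^2=J^{-b}$. Constants in $\lesssim$ and $\asymp$ never depend on $n$.

Given a normed space $\mathcal I$ of functions of $z$, the quasi-posterior is
$$\Pi(df\mid\mathcal D)\propto \exp\Big(-\frac{Q(Y-f(X))}{2\lambda}\Big)\Pi(df),\qquad Q(v)=\sup_{g\in\mathcal I}\sum_i\big(2v_ig(z_i)-g(z_i)^2\big)-\nu\|g\|_{\mathcal I}^2 .$$
We use the tuning of WZRZ with arbitrary constants: $\lambda>0$ is fixed and $\nu\asymp J$. If $\mathcal I$ is an RKHS with kernel $k_z$ and Gram matrix $K_{zz}$, then $Q(v)=v^\top Lv$ with $L=K_{zz}(K_{zz}+\nu I)^{-1}$, and the quasi-posterior is Gaussian.

## 3 Asymptotic Analysis

### 3.1 Assumptions

Throughout, $b,p>0$ and $a>1$.

**Assumption 1.** $\mathbb E(u\mid z)=0$, $|u|\le B$ and $\|f_0\|_{(b)}\le R$.

**Assumption 2.** $\lambda_m\asymp m^{-(b+1)}$, and $\sup_x\sum_{i\le m}\varphi_i(x)^2\lesssim m^e$ for some $e\in[1,b+1)$.

**Assumption 3.** $m^{-p}\|P_mf\|_2\lesssim\|Ef\|_2\lesssim\|f\|_{(-2p)}$ for all $f$ and $m$.

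**Assumption 4.** The unit ball of $\mathcal I$ is uniformly bounded. The squared critical radius of its local Rademacher complexity is $\lesssim n^{-a/(a+1)}$ at every sample size $n$. Moreover, $\|Ef\|_{\mathcal I}\lesssim\|f\|_{(b)}$.

These are the assumptions of WZRZ, except that their embedding condition amounts to $e<b$. The condition $a>1$ costs nothing, since Assumption 4 gives $\sum_m m^{-b}\|E\varphi_m\|_2^2<\infty$. For a separable RKHS with bounded kernel, the critical radius condition is equivalent to eigenvalue decay $O(m^{-a})$ (Mendelson, 2002).

In the *Matérn setting*, $x$ is uniform on the torus $\mathbb T^d$ and $k_x$ is the periodic Matérn kernel of smoothness $bd/2$. Then $\{\varphi_m\}$ is the Fourier basis, $e=1$, and $\bar{\mathcal H}=W^{bd/2,2}$. For general $e$ we define $\gamma=(e+b)(a-1)/(2a)$.

### 3.2 Contraction without the embedding

The part of $f_0$ beyond frequency $J$ has squared norm $O(J^{-b})$. It enters the empirical moments as noise, weighted by a leverage function $w(z)$. The next lemma bounds the effect of this weighting.

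**Lemma 1.** *Under Assumptions 2–4, let $j\geq1$, $0\le w\lesssim j^a$ and $\mathbb Ew(z)\lesssim j$.*

1. *If $2p>e$, then $\mathbb E[w(z)f(x)^2]\lesssim j^{1+\gamma}\|f\|_2^2$.*
2. *If $\gamma<b$, then $\mathbb E[w(z)f(x)^2]\lesssim j^{1-c}\big(j^b\|f\|_2^2+\|f\|_{(b)}^2\big)$ for some $c>0$.*

The effective variance of this noise is thus $J^{\gamma-b}$, which explains the condition below.

**Theorem 1.** *Let Assumptions 1–4 hold with $\mathcal I$ an RKHS. Suppose $\gamma<b$, or equivalently*
$$e<b\cdot\frac{b+2p+1}{b+2p-1}.$$
*Then for every $t\in[0,b)$ and $M_n\to\infty$,*
$$\mathbb E\,\Pi\big(\|f-f_0\|_{(t)}^2\ge M_nJ^{t-b}\ \text{ or }\ \|E(f-f_0)\|_2^2\ge M_nJ^{-a}\mid\mathcal D\big)\to0 .$$

The condition holds automatically when $2p\le b+1$. As $p\to\infty$, it tends to the condition of WZRZ.

### 3.3 A design with rare instruments

All lower bounds use one law $P^\star$ for $(x,z)$, in the Matérn setting with $b<1$.

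Let $\mathbb D=\{2^d,2^{2d},\dots\}$. For $j\in\mathbb D$, let $F_j$ be the product Fejér kernel, with Fourier coefficients $\prod_i(1-|\omega_i|j^{-1/d})_+$. Let $G_j\subset\mathbb T^d$ be the grid of spacing $j^{-1/d}/2$. Define
$$\pi_j=j^{(b-1)/2},\qquad s_j=c_0j^{1-a},\qquad \kappa(j)=\min\{k\in\mathbb D:k\ge j^{1-1/a}\},$$
where $c_0>0$ is small.

The instrument is categorical. With probability $s_j$ it has *level* $j$, and then equals $(j,t)$ with $t$ uniform on $G_j$. With the remaining probability $s_0$ it equals $0$. The conditional densities of $x$ are
$$\rho_{j,t}=1+\frac{\pi_j}4\big(F_j(\cdot-t)-1\big)+\frac{\pi_{\kappa(j)}}4\big(F_{\kappa(j)}-1\big),\qquad \rho_0=1-\sum_j\frac{s_j\pi_{\kappa(j)}}{4s_0}\big(F_{\kappa(j)}-1\big).$$

The value $(j,t)$ pushes the treatment toward $t$, which identifies $f_0$. It also pushes the treatment toward the origin. Large oscillations of $f_0$ near the origin therefore add noise to exactly the observations that are informative about high frequencies.

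**Lemma 2.** *Under $P^\star$, $x$ is uniform and $\|Ef\|_2\asymp\|f\|_{(-2p)}$. Assumption 4 holds for the RKHS $\mathcal I_0=E\bar{\mathcal H}$ with norm $\|Ef\|_{\mathcal I_0}=\|f\|_{(b)}$.*

### 3.4 Lower bounds for the quasi-posterior

Beyond the threshold of Theorem 1, no admissible first-stage kernel preserves the rate.

**Theorem 2.** *In the Matérn setting, let $0<\theta<(\gamma-b)/(1+b)$ and $(x,z)\sim P^\star$. Fix any RKHS $\mathcal I$ satisfying Assumption 4, and any law of the residual satisfying Assumption 1, for example $u\equiv0$. Then for all $f_0$ in a dense $G_\delta$ subset of $\bar{\mathcal H}$,*
$$\limsup_n\ \mathbb E\,\Pi\big(\|f-f_0\|_2^2\ge J^{\theta}\epsilon_n^2\mid\mathcal D\big)=1 .$$
*For these $f_0$, the $L_2$ credible ball of any fixed level, inflated by $J^{\theta/2}$, has coverage with limit inferior $0$.*

If $\gamma>b(b+2)$ we may take $\theta>b$, and then $J^\theta\epsilon_n^2\to\infty$.

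The theorem of WZRZ also covers non-Hilbert first stages, uniformly over all models satisfying their assumptions. In that generality the threshold $b=1$ cannot be lowered.

**Theorem 3.** *In the Matérn setting, let $b<1$. There are $c>0$, a law of $(x,z)$, and sequences of normed spaces $\mathcal I$ and functions $f_0$ indexed by $n$, such that Assumptions 1–4 hold with $u\equiv0$ and uniform constants, while*
$$\mathbb E\,\Pi\big(\|f-f_0\|_2\le n^c\epsilon_n\mid\mathcal D\big)\to0 .$$

The first stage in this example can also fit a few individual observations. Doing so uses up its norm budget, and it stops responding to the informative moments.

### 3.5 The minimax rate

Since $|y-f_0(x)|\le B$, large oscillations of $f_0$ can be located without instruments, down to frequency $n$. What remains has squared norm $n^{-b}$. Balancing $j^{-b}$ against $j^{2p+1}(1+j^\gamma n^{-b})/n$ suggests the following rate.

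**Theorem 4.** *In the Matérn setting, let $b<1$ and*
$$r_n^2=n^{-\frac b{a+1}}+n^{-\frac{b(1+b)}{a+1+\gamma}} .$$

1. *Let $(x,z)\sim P^\star$, known to the estimator. For some $c>0$ and all large $n$,*
$$\inf_{\hat f}\sup\ \mathbb P\big(\|\hat f-f_0\|_2\ge cr_n\big)\ge\tfrac12,$$
*where the supremum is over laws satisfying Assumption 1.*
2. *Let Assumptions 1–4 hold with $\mathcal I$ an RKHS. There is an estimator, depending only on $(b,p,B,R,k_z)$, with*
$$\|\hat f-f_0\|_2^2=O_P\Big(n^{-\frac b{a+1}}+\big(n^{-1-b}\log^2n\big)^{\frac b{a+1+\gamma}}\Big).$$

## 4 Related Work

**Quasi-Bayesian and kernelized IV.** Kato (2013) treats sieve priors, and Kankanala (2023) treats sufficiently smooth GP priors. Wang, Zhou and Zhu (2022) keep $b>1$ in their quasi-Bayesian analysis. Meunier et al. (2024) place $f_0$ in an RKHS with bounded kernel. Baquet and Van Bever (2026) allow misspecification, but require the source exponent to exceed the embedding index, which is $e<b$ in our notation. We know of no earlier lower bound showing that a condition of this kind is needed for $L_2$ recovery.

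**Minimax theory.** The known-operator upper bound of Chen and Reiss (2011) assumes that $\mathrm{Var}(y\mid z)$ is bounded. Theorem 4 shows that this cannot be replaced by boundedness of $u$ and $Ef_0$. The slowdown is not caused by estimating $E$.

**Techniques.** Li and Neykov (2026) observe that concentrating noise variance on a small set can change regression rates. In our examples the noise is bounded, and the variance comes from $f_0$ itself. Using a rough mean function to imitate noise is familiar from variance estimation (Wang, Brown, Cai and Levine, 2008). Theorem 3 is close in spirit to the heavy-tailed examples of Han and Wellner (2019). Our upper bounds use operator concentration as in Fischer and Steinwart (2020), and the smooth-loss argument of Srebro et al. (2010).

## 5 Conclusion

The smoothness restriction of WZRZ is sharp for general first stages, and can be relaxed by an explicit amount for kernel first stages. Some restriction is needed for every estimator. Our lower bounds concern $e=1$ and a design with unbounded conditional densities. We leave open the boundary cases, the logarithm in Theorem 4, and the behavior of the quasi-posterior under other tunings.

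## Appendix A. Proofs

### A.1 Auxiliary results

We use the following form of Bernstein's inequality (Tropp, 2015, Theorem 7.3.1; Minsker, 2017). Let $S_i$ be i.i.d. centered Hilbert–Schmidt operators with $\|S_i\|\le U$, such that $\sum\mathbb ES_iS_i^*$ and $\sum\mathbb ES_i^*S_i$ have norm at most $V$. If $\sum\mathbb E\|S_i\|_{HS}^2/V$ is at most polynomial in $n$, then
$$\Big\|\sum_i S_i\Big\|=O_P\big(\sqrt{V\log n}+U\log n\big).\tag{1}$$

Let $\mathcal I$ be an RKHS satisfying Assumption 4, with covariance operator $C_z$. Let $j\le J$ and $\nu\asymp nj^{-a}$. We take $j=J$ except in A.7. Define
$$\zeta(z)=(C_z+\nu/n)^{-1/2}k_z(z,\cdot),\qquad w=\|\zeta\|_{\mathcal I}^2 .$$
Then $\mathbb Ew\lesssim j$, $w\lesssim j^a\le n/J$ and $\mathbb E\,\zeta\otimes\zeta\preceq I$. For a function $r$ of $(x,y)$, set
$$\mathsf Mr=\sqrt n\,\mathbb E[\zeta r],\qquad \mathsf Nr=n^{-1/2}\sum_i\big(\zeta(z_i)r(x_i,y_i)-\mathbb E[\zeta r]\big),$$
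so that $\mathbb E\|\mathsf Nr\|^2\le\mathbb E[wr^2]$. We write $Q(r)$ for $Q$ evaluated at the sample values of $r$.

Apply (1) to $\zeta\otimes\zeta/n$, centered, with $U,V\lesssim1/J$. With probability tending to one, for all $g$ and $r$,
$$\frac12\le\frac{\sum_i g(z_i)^2+\nu\|g\|_{\mathcal I}^2}{n\|g\|_2^2+\nu\|g\|_{\mathcal I}^2}\le\frac32,\qquad\text{and hence}\quad Q(r)\asymp\|\mathsf Mr+\mathsf Nr\|^2.\tag{2}$$

Next, $\|\mathsf Mf\|^2=\sup_g\{2n\langle Ef,g\rangle_2-n\|g\|_2^2-\nu\|g\|_{\mathcal I}^2\}$. Taking $g=Ef$ for the lower bound gives
$$n\|Ef\|_2^2-C\nu\|f\|_{(b)}^2\le\|\mathsf Mf\|^2\le n\|Ef\|_2^2.\tag{3}$$

By Assumption 3, $\|f\|_{(b)}^2\lesssim m^a\|Ef\|_2^2+m^{-1}\|f\|_{\mathcal H}^2$ for every $m$, and $J^{b+1}\|f\|_2^2\lesssim n\|Ef\|_2^2+\|f\|_{\mathcal H}^2$. For $j=J$, take $m$ to be a small multiple of $J$. Then (3) gives
$$n\|Ef\|_2^2+J^{b+1}\|f\|_2^2\lesssim\|\mathsf Mf\|^2+\|f\|_{\mathcal H}^2.\tag{4}$$

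Finally, let $\Phi:\mathcal H\to\mathbb R^n$ be evaluation at $X$, and set
$$\Gamma=\Phi^*L\Phi+\lambda I,\qquad A=\Gamma^{-1}\Phi^*L .$$
The quasi-posterior has mean $\hat f_n=AY$, and gives $\langle\psi,f\rangle_{\mathcal H}$ the variance $\lambda\langle\psi,\Gamma^{-1}\psi\rangle_{\mathcal H}$. Since $0\preceq L\preceq I$, we have $\|A\|\le\|\Gamma^{-1}\Phi^*L^{1/2}\|\le\lambda^{-1/2}$.

### A.2 Proof of Lemma 1

Let $\rho=E^*w$, so that $\mathbb E[wf^2]=\langle\rho,f^2\rangle_2$. By duality, Assumption 4 gives $\|\rho\|_{(-b)}\lesssim\mathbb Ew\lesssim j$, and Assumption 3 gives $\|\rho\|_{(2p)}\lesssim\|w\|_2\lesssim j^{(a+1)/2}$. By Assumption 2, the block $\rho^{(k)}$ of $\rho$ with indices in $[k,2k)$ satisfies
$$\|\rho^{(k)}\|_\infty\lesssim k^{e/2}\min\{jk^{b/2},\ j^{(a+1)/2}k^{-p}\}.$$
The two bounds meet at $k=j^{1-1/a}$. If $2p>e$, summing over dyadic $k$ gives $\|\rho\|_\infty\lesssim j^{1+\gamma}$. This proves part 1, and part 2 when $2p>e$.

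If $2p\le e$, enlarge $e$ slightly so that $2p<e<b+1$. For $f=P_lf$,
$$\mathbb E[wf^2]\le\|f\|_2^2\|P_l\rho\|_\infty+\|f\|_\infty\|f\|_2\|\rho-P_l\rho\|_2\lesssim j^{(a+1)/2}l^{e/2-p}\|f\|_2^2 .$$
Split a general $f$ into $P_jf$ and dyadic blocks beyond $j$, and use Minkowski's inequality. The series converges because $e<b+a$, that is, $e/2-p<b$. We obtain
$$\mathbb E[wf^2]\lesssim j^{(b+1+e)/2}\big(\|f\|_2^2+j^{-b}\|f\|_{(b)}^2\big),$$
which is part 2 with $c=(b+1-e)/2$. ∎

### A.3 Proof of Theorem 1

Equip $\mathcal H$ with the norm $|f|^2=\|f\|_{\mathcal H}^2+J^{b+1}\|f\|_2^2$. Assumption 2 gives $\|f\|_\infty^2\lesssim J^{e-b-1}|f|^2$. Lemma 1 gives $\mathbb E[wf^2]\lesssim J^{-c}|f|^2$, since $J\|f\|_{(b)}^2\lesssim|f|^2$.

Thus (1) applies to $\mathsf N$ on $(\mathcal H,|\cdot|)$, with $U\lesssim J^{-1/2}$ and $V\asymp J^{e-b-1}+J^{-c}$, and shows $\|\mathsf N\|=o_P(1)$. By (2) and (4), with probability tending to one,
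$$\langle f,\Gamma f\rangle_{\mathcal H}\gtrsim n\|Ef\|_2^2+|f|^2\quad\text{for all }f\in\mathcal H.\tag{5}$$

*The mean.* Let $r=y-P_Jf_0(x)$. Then $\|\mathsf Mr\|^2\lesssim nJ^{-a}=J$ and $\|P_Jf_0\|_{\mathcal H}^2\lesssim J$, while $\mathbb E[wr^2]\lesssim J$ by Lemma 1. As $\hat f_n$ minimizes a nonnegative quadratic with quadratic part $\Gamma$, the difference $\delta=\hat f_n-P_Jf_0$ satisfies
$$\langle\delta,\Gamma\delta\rangle_{\mathcal H}\le Q(r)+\lambda\|P_Jf_0\|_{\mathcal H}^2=O_P(J).$$
By (5), $\|\delta\|_{(t)}^2=O_P(J^{t-b})$ and $\|E\delta\|_2^2=O_P(J^{-a})$. The same bounds hold for $f_0-P_Jf_0$.

*The spread.* By (5), the $m$-th coefficient has posterior variance $\lesssim(m^{b+1}+J^{b+1})^{-1}$. So the posterior mean of $\|f-\hat f_n\|_{(t)}^2$ is $\lesssim J^{t-b}$. The squared singular values of $E:\mathcal H\to L_2$ are $\lesssim m^{-a-1}$. Hence, again by (5), the posterior mean of $\|E(f-\hat f_n)\|_2^2$ is $\lesssim\sum_m(m^{a+1}+n)^{-1}\lesssim J^{-a}$. Markov's inequality completes the proof. ∎

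### A.4 Properties of the design

Call $|\omega|_\infty^d$ the *size* of a frequency $\omega$. The size of $\varphi_m$ is $\asymp m$ for $m\ge2$.

The kernel $F_j$ is a probability density whose frequencies have size below $j$. It satisfies $F_j\le j$ everywhere, and $F_j\gtrsim j$ on $|x|_\infty\le j^{-1/d}/2$. Averaging over $G_j$ integrates exactly any product of two polynomials with frequencies of size below $j$. Also $s_j\asymp\kappa(j)^{-a}$, and $\kappa$ takes each value boundedly often.

**Proof of Lemma 2.** Since $a>(1+b)/2$, we have $\sum_js_j\pi_{\kappa(j)}\kappa(j)\lesssim c_0$. So for small $c_0$ we have $s_0\ge\frac12$, $\rho_0\le\frac32$, and all $\rho_z\ge\frac12$. The average of $F_j(x-t)$ over $t\in G_j$ is $1$, so $x$ is uniform.

Let $\bar f=\mathbb E(f(x)\mid\text{level})$, counting $0$ as a level. Then
$$Ef(j,t)-\bar f(j)=\frac{\pi_j}4\Big(F_j*f(t)-\int f\Big).$$
Since $s_j\pi_j^2=c_0j^{-2p}$, averaging over the grids gives
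$$\langle Ef,Ef'\rangle_2=\mathbb E[\bar f\bar f']+\sum_{m\ge2}\beta_m\langle f,\varphi_m\rangle_2\langle f',\varphi_m\rangle_2,\qquad \beta_m=\frac{c_0}{16}\sum_jj^{-2p}\|F_j*\varphi_m\|_2^2\asymp m^{-2p}.\tag{6}$$
As $\mathbb E\bar f^2\ge(\int f)^2$, this gives $\|Ef\|_2\gtrsim\|f\|_{(-2p)}$. For the converse, $\|F_k\|_2^2\le k$ yields
$$\sum_js_j\Big(\bar f(j)-\int f\Big)^2\lesssim\sum_{k\in\mathbb D}k^{-2p}\|P_{Ck}f\|_2^2\lesssim\|f\|_{(-2p)}^2 .$$
The term from level $0$ obeys the same bound by Cauchy–Schwarz, because $\mathbb E\bar f=\int f$.

Finally $\|\pi_jF_j\|_{(-b)}\lesssim1$, so $\|Ef\|_\infty\lesssim\|f\|_{(b)}$. Hence $\mathcal I_0$ has a bounded kernel, and its eigenvalues are $\asymp m^{-a}$. ∎

**Oscillating test functions.** For $k\le l$ in $\mathbb D$, define
$$h_{k,l}(x)=l^{-b/2}k^{-1/2}F_k(x)\cos(6\pi l^{1/d}x_1),\qquad \sigma^2=\pi_kk\,l^{-b}.$$
Write $h=h_{k,l}$. Its frequencies have size $\asymp l$, and
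$$\|h\|_2^2\asymp l^{-b},\qquad \|h\|_{(b)}\lesssim1,\qquad \|h\|_\infty^2\le kl^{-b}.$$
For $k'\le l$, all frequencies of $h$ and $F_{k'}h$ have size above $l$. In particular, $Eh=0$ on levels $j\in\mathbb D$ with $j\le l$.

For every $j$ we have $\int F_jh^2\lesssim\min(j,k)\,l^{-b}$. For $j\le l$ the bound is two-sided, because $\cos^2$ may then be replaced by $\frac12$ in the integral. Therefore
$$\mathbb E(h^2\mid z)\lesssim\sigma^2\ \text{ for all }z,\qquad \mathbb E(h^2\mid z)\asymp\sigma^2\ \text{ on levels with }k\asymp\kappa(j)\le l.\tag{7}$$

### A.5 Proof of Theorem 2

Fix $\theta<\theta'<(\gamma-b)/(1+b)$. Take $h=h_{k,l}$ with $k\asymp J^{1-1/a}$ and $l\asymp J^{(\gamma-\theta')/b}$. Then $\sigma^2\asymp J^{\theta'}$, $J^{1+\gamma}=o(l^{1+b})$ and $J=o(l)$. Steps 1–4 prove that
$$J^{b-\theta}\|Ah(X)-h\|_2^2\to\infty\quad\text{in probability}.\tag{8}$$

**Step 1: comparison with a known operator.** Let $\Phi_0f=(Ef)(Z)$, and define $\Gamma_0$ and $A_0$ with $\Phi_0$ in place of $\Phi$. Set
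$$\Delta=\Phi-\Phi_0,\qquad \varepsilon=\Delta h,\qquad W=L-L\Phi_0A_0 .$$
Then $0\preceq W\preceq L$, $A_0^*\Gamma_0A_0=L-W$ and $A_0A_0^*\preceq\Gamma_0^{-1}$. From $\lambda A_0=\Phi_0^*W$ we obtain
$$Ah(X)=A_0\varepsilon+\Gamma^{-1}\Delta^*W\varepsilon-A\Delta A_0\varepsilon+A\Phi_0h.\tag{9}$$
We will show that the last three terms are $o_P(\sigma\sqrt J)$ in $\mathcal H$. For the last one this holds because $\mathbb E|\Phi_0h|^2\lesssim nl^{-a}\le J$.

We need two preliminary bounds. First, let $\ell_z=\sum_{i:z_i=z}L_{ii}$. We have $L_{ii}\lesssim1/J$. Also $\ell_z\le1$, because the block of $L$ indexed by $\{i:z_i=z\}$ has constant entries. Hence
$$\mathbb E\ell_z\lesssim\min\{1,(J/j)^a\}\ \text{ on level }j,\qquad \operatorname{tr}L=O_P(J).\tag{10}$$

Second, let $\psi_m=\sqrt{\lambda_m}\varphi_m$. For any $g\in\mathcal I$ we have $(g(Z)^\top v)^2\le Q(v)\,(|g(Z)|^2+\nu\|g\|_{\mathcal I}^2)$. By Cauchy–Schwarz,
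$$\langle\psi_m,\Gamma^{-1}\psi_m\rangle_{\mathcal H}\le\lambda^{-1}\|\psi_m-n^{-1}\Phi^*g(Z)\|_{\mathcal H}^2+n^{-2}\big(|g(Z)|^2+\nu\|g\|_{\mathcal I}^2\big).$$
For $g=\sqrt n\,(C_z+\nu/n)^{-1/2}v$, the right side has expectation $\lesssim\|\psi_m-\mathsf M^*v\|_{\mathcal H}^2+\|v\|_{\mathcal I}^2$. The minimum of this over $v$ is $\langle\psi_m,(I+\mathsf M^*\mathsf M)^{-1}\psi_m\rangle_{\mathcal H}$. The same argument applies to $\Gamma_0$, so (4) gives
$$\mathbb E\langle\psi_m,(\Gamma^{-1}+\Gamma_0^{-1})\psi_m\rangle_{\mathcal H}\lesssim(m/J)^{b+1}.\tag{11}$$
In particular, $\|\Gamma^{-1}P_m\|=o_P(1)$ for fixed $m$. Since $\|(I-P_m)k_x(x,\cdot)\|_{\mathcal H}^2\lesssim m^{-b}$, we also get
$$\eta_n:=\sup_x\|\Gamma_0^{-1/2}k_x(x,\cdot)\|_{\mathcal H}^2=o_P(1).$$

Below we condition on $Z$ and use one standard fact. If $U_{ii'}(x_i,x_{i'})$ is Hilbert-valued and centered in each argument, then $\mathbb E\|\sum_{i\ne i'}U_{ii'}\|^2\le2\sum_{i\ne i'}\mathbb E\|U_{ii'}\|^2$.

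**Step 2: the second term of (9).** Write $\Delta^*W\varepsilon=\mu+\xi$, where $\mu$ is the mean given $Z$. Separating diagonal and off-diagonal terms, and using (7) and $\|W\|_{HS}^2\le\operatorname{tr}L$, we get
$$\mathbb E(\|\xi\|_{\mathcal H}^2\mid Z)\lesssim\sigma^2\operatorname{tr}L,\qquad \mathbb E(\|(I-P_m)\xi\|_{\mathcal H}^2\mid Z)\lesssim m^{-b}\sigma^2\operatorname{tr}L .$$
Letting $n\to\infty$ and then $m\to\infty$ shows that $\|\Gamma^{-1}\xi\|_{\mathcal H}=o_P(\sigma\sqrt J)$.

Only diagonal terms contribute to $\mu$, so $\|\mu\|_{\mathcal H}\lesssim\sum_z\ell_z\|\rho_zh\|_{(-b-1)}$. We bound the expectation of this sum in three parts, using (10) and $\|\cdot\|_{(-b-1)}\lesssim\|\cdot\|_1$.

- The value $z=0$ and the levels with $\kappa(j)>l$ have total weight $\lesssim1+(J/l)^a$. By (7) they contribute $O(\sigma)$.
- On the other levels, the term $\pi_jF_j(\cdot-t)$ of the density contributes at most a constant times
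$$\sum_j\min\{1,(J/j)^a\}\,j\pi_j\|h\|_1\lesssim J^{(1+b)/2}l^{-b/2}\le\sqrt J .$$
- On those levels, the rest of $\rho_zh$ has frequencies of size above $l$, and $L_2$ norm $\lesssim\kappa(j)^{b/2}\|h\|_\infty$. It contributes at most a constant times
$$Jk^{b/2}l^{-(b+1)/2}\|h\|_\infty\lesssim\sigma\sqrt J\,\big(J^{1+\gamma}/l^{1+b}\big)^{1/2}.$$

All three are $o(\sigma\sqrt J)$.

**Step 3: the third term of (9).** Let $q_i\in\mathcal H$ be the columns of $A_0$. By Step 1,
$$\sup_x\sum_iq_i(x)^2\le\eta_n,\qquad \sum_i\|q_i\|_\infty^2\le\eta_n\operatorname{tr}(A_0^*\Gamma_0A_0)\le\eta_n\operatorname{tr}L .$$
The $i$-th entry of $\Delta A_0\varepsilon$ is $\sum_{i'}(q_{i'}(x_i)-Eq_{i'}(z_i))\,\varepsilon_{i'}$. Use the first bound for the off-diagonal terms. For the diagonal terms use the second bound and $L\preceq I$. This gives
$$\mathbb E\big(|L^{1/2}\Delta A_0\varepsilon|^2\mid Z\big)\lesssim\sigma^2\eta_n\operatorname{tr}L=o_P(\sigma^2J),$$
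which suffices because $\|\Gamma^{-1}\Phi^*L^{1/2}\|\le\lambda^{-1/2}$.

**Step 4: the main term.** Fix $\delta>0$. Constants in this step may depend on $\delta$. Let $P$ project onto the basis functions of size in $[j_0,2^dj_0)$, where $j_0\in\mathbb D$ is a small multiple of $J$. Its rank is $N\asymp J$.

Since $A_0\Phi_0=I-\lambda\Gamma_0^{-1}$, (11) gives $\operatorname{tr}(PA_0\Phi_0P)\ge3N/4$ with probability at least $1-\delta$.

Let $D$ be the coordinate projection of $\mathbb R^n$ onto the observations with level in $(j_0,TJ]$. For $\varphi_m$ in the range of $P$, the function $E\varphi_m$ vanishes on levels $j\in\mathbb D$ with $j\le j_0$. On higher levels it is $\lesssim\pi_j+\pi_{\kappa(j)}1\{\kappa(j)>j_0\}$ in absolute value. Treating level $0$ by Cauchy–Schwarz as before, we find
$$\mathbb E\|(I-D)\Phi_0P\|_{HS}^2\lesssim nj_0^{-b}\big((TJ)^{-2p}+j_0^{-2p-1}\big),\qquad \mathbb E\|\Phi_0P\|_{HS}^2\lesssim J .$$
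For large $T$ and $n$, the first bound is an arbitrarily small multiple of $N$. So with probability at least $1-3\delta$, we have $\operatorname{tr}(PA_0D\Phi_0P)\ge N/2$ and $\|\Phi_0P\|_{HS}^2\lesssim J$. By Cauchy–Schwarz, $\|PA_0D\|_{HS}^2\gtrsim J$.

On the levels selected by $D$ we have $Eh=0$. By (7), therefore, $\mathbb E(\|PA_0\varepsilon\|_{\mathcal H}^2\mid Z)\gtrsim\sigma^2J$.

This quadratic form in $\varepsilon$ has matrix $A_0^*PA_0\preceq L/\lambda$. Its conditional variance is at most a constant times
$$\sigma^4\operatorname{tr}L+\sigma^2\|h\|_\infty^2\sum_iL_{ii}^2=O_P(\sigma^4J).$$
By Chebyshev's inequality and (9), $\|PAh(X)\|_{\mathcal H}^2\gtrsim\sigma^2J$ with probability at least $1-4\delta$. As $Ph=0$, it follows that $\|Ah(X)-h\|_2^2\gtrsim\sigma^2J^{-b}$. This proves (8).

**Step 5: a fixed truth.** Write $h_n$ for the function above, $\mathcal E_n(f_0)=\hat f_n-f_0$, and $v_n^2=J^{\theta-b}$. The map $\mathcal E_n$ is affine, and continuous in probability on $\bar{\mathcal H}$. So the sets
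$$O_N=\big\{f_0:\ \mathbb P(\|\mathcal E_n(f_0)\|_2>Nv_n)>1-1/N\ \text{ for some }n\ge N\big\}$$
are open.

They are also dense. Given $f_0$ and $t_0>0$, the set of $t\in[0,t_0]$ with $\|\mathcal E_n(f_0+th_n)\|_2\le Nv_n$ has length at most $2Nv_n/\|Ah_n(X)-h_n\|_2$. This is $o_P(1)$ by (8). By Fubini's theorem, $f_0+th_n\in O_N$ for some $t\le t_0$ and some $n$.

By Baire's theorem, $\bigcap_NO_N$ is a dense $G_\delta$. For each of its elements, $\|\hat f_n-f_0\|_2/v_n\to\infty$ in probability along a subsequence.

A Gaussian measure whose mean is at distance at least $Nv_n$ from $f_0$ gives mass $O(1/N)$ to the $v_n$-ball around $f_0$, as one sees by projecting onto a line. This proves the first claim. By (11) and $\Gamma\succeq\lambda I$, the credible radius is $O_P(\epsilon_n)$, which proves the second. ∎

### A.6 Proof of Theorem 3

If $\gamma>b$, use (8) with $\mathcal I=\mathcal I_0$ and $f_0$ a small multiple of $h_n$. So assume $\gamma\le b$.

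**Step 1: construction.** Take $P^\star$, and append to $z$ an independent uniform variable on $[0,1]$. Fix a small $\eta>0$ and put $\tau=b(1-b)\eta/4$. Choose a level $j_*$ and $l,m\in\mathbb D$ with
$$k:=\kappa(j_*)\asymp J^{1-\eta/(2a-b)},\qquad l\asymp J^{1+\eta},\qquad m\asymp J^{1-\tau/(2a)}.$$
Let $S$ index the observations of level $j_*$. Put $n_*=ns_{j_*}$ and $K=c_1n_*\pi_k$, with $c_1$ small. Then
$$J\lesssim n_*=o(J^{1+\eta}),\qquad K^2k\asymp J^{2+b+\eta},\qquad K\lesssim J^{(1+b)/2+\eta}.\tag{12}$$

Let $\mathcal G$ consist of the finitely supported functions on level $j_*$, with norm
$$\|g\|_{\mathcal G}=\max\big\{\|g\|_{\ell_\infty},\ \|g\|_{\ell_2}/\sqrt K,\ \|g\|_{\ell_1}/k\big\}.$$
Let $\mathcal I=\mathcal I_0\oplus\mathcal G$, with $\|g_0+g_1\|_{\mathcal I}=\|g_0\|_{\mathcal I_0}+\|g_1\|_{\mathcal G}$. At any sample size $n'$, the summand $\mathcal G$ adds at most $\min(s_{j_*},k/n')\lesssim n'^{-a/(a+1)}$ to the local Rademacher complexity. So Assumption 4 holds.

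Take $f_0=J^{\tau-(1-b)\eta/2}h_{k,l}$, whose $\bar{\mathcal H}$ norm tends to zero. Write $|f|_S^2=\sum_{i\in S}f(x_i)^2$ and $H=\sqrt K|f_0|_S$. By (7), (12) and Chebyshev's inequality, with probability tending to one,
$$H\asymp J^{1+\tau},\qquad K\|f_0\|_\infty^2\le|f_0|_S^2,\qquad |S|\asymp n_*,\qquad K|S|\le k^2 .$$

**Step 2: a lower bound on $Q$.** Let $g\in\mathcal G$ equal $(K/\nu)f_0(x_i)$ at $z_i$ for $i\in S$, and zero elsewhere. By the last display its norm is attained by the $\ell_2$ term, so $\|g\|_{\mathcal G}=H/\nu$. For every $f$, therefore,
$$Q(f_0-f)\ge\frac{H^2}\nu-\frac{KH^2}{\nu^2}-2\Lambda(f),\qquad \Lambda(f)=\frac K\nu\sum_{i\in S}f_0(x_i)f(x_i).$$

The prior variance of $\Lambda$ is $(K/\nu)^2\|\sum_{i\in S}f_0(x_i)k_x(x_i,\cdot)\|_{\mathcal H}^2$. Given level $j_*$, $x$ has density $\bar\rho=1+\frac{\pi_k}4(F_k-1)$, and
$$\|\bar\rho f_0\|_{(-b-1)}^2\lesssim l^{-b-1}\pi_kk\int\bar\rho f_0^2 .$$
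Splitting the sum into its mean and fluctuation gives
$$\mathbb E\,\mathrm{Var}_\Pi\Lambda\lesssim J^{2\tau}\big(K+K^2k\,l^{-b-1}\big)\lesssim J^{1+2\tau-b\eta}=o(m).$$
Likewise $KH^2/\nu^2=o_P(m)$. By Cauchy–Schwarz, for any measurable set $\mathcal B$,
$$\int_{\mathcal B}\exp\Big(-\frac{Q(f_0-f)}{2\lambda}\Big)\Pi(df)\le\Pi(\mathcal B)^{1/2}\exp\Big(-\frac{H^2}{2\lambda\nu}+o_P(m)\Big).\tag{13}$$

**Step 3: an upper bound on $Q$.** Define $\mathsf N$ using $\mathcal I_0$, and let $\|r\|_*=\sup\{\langle Er,g_0\rangle_2:\|g_0\|_{\mathcal I_0}\le1\}$. For $g=g_0+g_1$,
$$\sum_ir(x_i)g(z_i)\le\sqrt K|r|_S\|g_1\|_{\mathcal G}+n\|r\|_*\|g_0\|_{\mathcal I_0}+\|\mathsf Nr\|\big(n\|g_0\|_2^2+\nu\|g_0\|_{\mathcal I_0}^2\big)^{1/2}.$$
Since $g(z_i)=g_0(z_i)$ for $i\notin S$, (2) bounds the last bracket by $2|g(Z)|^2+Cn_*\|g_0\|_{\mathcal I_0}^2$. Maximizing over $g$ gives
$$Q(r)\le2\|\mathsf Nr\|^2+\nu^{-1}\max\big\{\sqrt K|r|_S,\ \ n\|r\|_*+C\sqrt{n_*}\|\mathsf Nr\|\big\}^2.\tag{14}$$

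Split a prior draw as $f=f'+f''$, where $f'$ holds the frequencies of size below $m$. The event $\|f'\|_\infty\le1/n$ has prior probability at least $\exp(-Cm\log n)$. On it, $\|\mathsf Nf'\|$, $n\|f'\|_*$ and $|f'|_S$ are all $O(1)$.

By (6), $\|r\|_*\lesssim\mathbb E|\bar r|+\|r\|_{(-b-4p)}$. If $r$ has no frequencies of size below $m$, then $\mathbb E|\bar r|\le2\sum_{\kappa(j)>m}s_j|\bar r(j)|$. Averaging over both the data and $f''$, we get
$$\mathbb E\|f_0-f''\|_*\lesssim m^{-a},\qquad \mathbb E|f''|_S^2\lesssim n_*,\qquad \mathbb E\|\mathsf Nf''\|^2\lesssim Jm^{-b}.$$

Lemma 1 gives $\mathbb E[wh_{k,l}^2]\lesssim J^{1-b\eta}$. Here we use part 2 if $\gamma<b$, and part 1 if $\gamma=b$, which forces $2p>1$. Hence $\mathbb E\|\mathsf Nf_0\|^2\lesssim J^{1+2\tau-\eta}$.

By Markov's inequality, there is a data-dependent set of prior mass at least $\frac12\exp(-Cm\log n)$ on which $r=f_0-f$ satisfies, uniformly,
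$$\|\mathsf Nr\|^2=O_P(J^{1+2\tau-\eta}),\qquad n\|r\|_*=O_P(J^{1+\tau/2}),\qquad \sqrt K|r|_S\le H+O_P\big(\sqrt{Kn_*}\big).$$
By (12), the second entry of the maximum in (14) is $o_P(H)$, and $\sqrt{Kn_*}\lesssim J^{1-\eta}$ for small $\eta$. So $Q(r)\le H^2/\nu+o_P(m)$ on this set.

**Step 4: conclusion.** Dividing (13) by the resulting lower bound on the normalizing constant gives
$$\Pi(\mathcal B\mid\mathcal D)\le\Pi(\mathcal B)^{1/2}\exp(C'm\log n)$$
with probability tending to one.

Let $\mathcal B$ be the $L_2$ ball around $f_0$ of radius $J^{b\tau/(8a)}\epsilon_n$. We use Anderson's inequality and the small-ball estimate $-\log\Pi(\|f\|_2\le\epsilon)\asymp\epsilon^{-2/b}$ (Steinwart, 2019, Corollary 4.9). They give $-\log\Pi(\mathcal B)\gtrsim J^{1-\tau/(4a)}$, which dominates $m\log n$. ∎

### A.7 Proof of Theorem 4

If $2p\le1$, then $\gamma<b$ and $r_n\asymp\epsilon_n$. Part 1 then follows from Step 1 below, and part 2 from Theorem 1. From Step 2 on we assume $2p>1$.

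**Step 1: a packing, and the classical term.** For $j\in\mathbb D$, let $G'_j$ be the grid of spacing $j^{-1/d}$. For $\vartheta\in\{0,1\}^{G'_j}$, put
$$f_\vartheta(x)=c_2j^{-b/2}\cos(6\pi j^{1/d}x_1)\sum_{t\in G_j'}\vartheta_t\,j^{-1}F_j(x-t).$$
The sum lies in $[0,1]$ and equals $\vartheta_t$ at $t$. So $\|f_\vartheta\|_\infty\le c_2j^{-b/2}$ and $\|f_\vartheta\|_{(b)}\lesssim c_2$, and all frequencies of $f_\vartheta$ have size between $j$ and $4^dj$.

Averaging over $G_j\supset G_j'$ shows that $\|f_\vartheta-f_{\vartheta'}\|_2^2$ is $\gtrsim c_2^2j^{-b-1}$ times the Hamming distance. The Varshamov–Gilbert bound then gives $2^{j/8}$ functions at mutual distance $\gtrsim c_2j^{-b/2}$.

By Fano's inequality, any test among the corresponding sample laws errs with average probability at least $3/4$, provided their Kullback–Leibler (KL) divergences from a common law are a small multiple of $j$.

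For the classical term, take $j\asymp J$. Let $y\in\{\pm B/2\}$ have conditional mean $Ef_\vartheta(z)$ given $(x,z)$. Assumption 1 holds with truth $f_\vartheta$, and the divergence from $\vartheta\equiv0$ is $\lesssim n\|Ef_\vartheta\|_2^2\lesssim c_2^2j$. This gives the lower bound $c\epsilon_n$.

**Step 2: hiding the signal under a rough function.** Take $j\asymp n^{(1+b)/(a+1+\gamma)}$ and $k=\kappa(j)$.

Let $\phi$ be a smooth function with $0\le\phi\le1$, equal to $1$ on $[-\frac12,\frac12]^d$ and supported in $(-1,1)^d$. Let $\chi(x)=\phi(k^{1/d}x)$. With $b'=(1+b)/2$ and independent standard normal variables $\xi_{l,t}$, define
$$\xi(x)=\sum_{l\in\mathbb D,\ l\ge n}(n/l)^{b'/2}\sum_{t\in G'_l}\xi_{l,t}\,\phi\big(l^{1/d}(x-t)\big),\qquad h=c_3\sqrt{kn^{-b}}\,\chi\xi .$$

After multiplication by $\chi$, each bump at scale $l$ has squared $L_2$ norm $\lesssim1/l$. By interpolation, its squared $\bar{\mathcal H}$ norm is $\lesssim l^{b-1}$. Only $O(l/k)$ of these products are nonzero. Since $b'>b$,
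$$\mathbb E\|h\|_{(b)}^2\lesssim c_3^2,\qquad \mathbb E\|h\|_2^2\lesssim n^{-b}=o(j^{-b}).$$

Let the truth be $f_\vartheta+h$, and generate
$$y=h(x)+\chi(x)v_\vartheta(z),\qquad v_\vartheta=Ef_\vartheta/E\chi .$$
The residual is $u=\chi(x)v_\vartheta(z)-f_\vartheta(x)$, so $\mathbb E(u\mid z)=0$.

On levels $i\in\mathbb D$ with $i\le j$ we have $v_\vartheta=0$. On a level $i>j$,
$$|Ef_\vartheta|\le c_2j^{-b/2}\big(\pi_i+\pi_{\kappa(i)}1\{\kappa(i)>j\}\big),\qquad E\chi\asymp\mathbb P(\chi>0\mid z)\asymp k^{-1}+\pi_{\kappa(i)} .$$
At $z=0$ we have $|Ef_\vartheta|\lesssim c_2j^{-a}$, and the other two quantities are $\asymp1/k$. Hence $|v_\vartheta|\lesssim c_2$, and $|u|\le B$ for small $c_2$. The same bounds give
$$\mathbb E\big[v_\vartheta^2\,1\{\chi>0\}\big]\lesssim c_2^2\Big(j^{-b}\sum_{i\in\mathbb D,\ i>j}\frac{i^{-2p}}{\pi_{\kappa(i)}}+j^{-a}+kj^{-2a}\Big)\lesssim\frac{c_2^2j^{-a}}{\pi_k}.\tag{15}$$
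The series decays geometrically because $2p>1$.

**Step 3: the divergence.** Integrate out $\xi$ and condition on $(X,Z)$. The observations with $\chi(x_i)=0$ have $y_i=0$. The remaining ratios $y_i/\chi(x_i)$ are jointly Gaussian, with means $v_\vartheta(z_i)$ and a covariance $\Sigma$ that does not depend on $\vartheta$.

Let $l_i$ be the least $l\ge n$ in $\mathbb D$ such that no other sample point lies within sup-distance $2l^{-1/d}$ of $x_i$. Some bump at scale $l_i$ equals $1$ at $x_i$ and vanishes at all other sample points. Therefore
$$\Sigma\succeq c_3^2kn^{-b}\operatorname{diag}\big((n/l_i)^{b'}\big).$$
Since $\mathbb P(l_i>l\mid x_i,z_i)\le4^dn/l$ and $b'<1$, we have $\mathbb E((l_i/n)^{b'}\mid x_i,z_i)\lesssim1$. By (15) and $k\pi_k\asymp j^\gamma$, the divergence from $\vartheta\equiv0$ satisfies
$$\mathrm{KL}\lesssim\frac{c_2^2}{c_3^2}\cdot\frac{n^{1+b}j^{-a}}{k\pi_k}\asymp\frac{c_2^2}{c_3^2}\,j .$$

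Choose $c_3$ small, and then $c_2$ small. With probability at least $3/4$ we have $\|h\|_{(b)}\le R/2$ and $\|h\|_2=o(j^{-b/2})$. By Step 1, any estimator has error $\gtrsim j^{-b/2}$ with probability at least $1/2$, for some such $h$ and some $\vartheta$. This proves part 1.

**Step 4: a pilot estimator.** For part 2, split the sample in half and write $n$ for the size of each half. Consider the convex loss $\ell(f)=(|y-f(x)|-B)_+^2$.

On the range of $P_n$ with norm $\|\cdot\|_{(b)}$, point evaluation has squared norm at most $\beta\asymp n^{1-b}$. So $\|\nabla\ell\|^2\le4\beta\ell$.

On the first half, run projected online gradient descent over the ball of radius $R$, from $0$, with step size $1/(4\beta)$. Let $\ell_i$ be the loss at the $i$-th observation. The usual telescoping bound for the iterates $f^{(i)}$ gives
$$\sum_i\big(\ell_i(f^{(i)})-\ell_i(P_nf_0)\big)\le2\beta R^2+\tfrac12\sum_i\ell_i(f^{(i)}).$$
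Since $\ell(P_nf_0)\le(f_0-P_nf_0)^2$, the average iterate $\tilde f$ satisfies $\mathbb E\ell(\tilde f)\lesssim n^{-b}$.

Also $(|f_0-\tilde f|-2B)_+^2\le\ell(\tilde f)$. So with probability tending to one, $f_0-\tilde f$ lies in the deterministic set
$$\mathcal T=\big\{h=v+q:\ \|h\|_{(b)}\le2R,\ \ \|v\|_\infty\le2B,\ \ \|q\|_2^2\le n^{-b}\log n\big\}.$$

**Step 5: correcting the pilot.** Let
$$j=\Big\lfloor\min\big\{J,\ (n^{1+b}/\log^2n)^{1/(a+1+\gamma)}\big\}\Big\rfloor,\qquad \nu=nj^{-a}.$$
Take a $j^{-a/2}$-net $\mathcal T'\subset\mathcal T$ in the norm $\|\cdot\|_{(-2p)}$. By the entropy bound for ellipsoids with semi-axes $m^{-a/2}$, we may assume $\log|\mathcal T'|\lesssim j$.

For each $h=v+q\in\mathcal T'$, put $h^\circ=v+P_jq$. Then $\|E(h-h^\circ)\|_2\lesssim j^{-a/2}$. Let $\hat h\in\mathcal T'$ minimize $Q(y-\tilde f-h^\circ)$ on the second half, and return $\hat f=\tilde f+\hat h$.

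We bound $\mathsf N(y-\tilde f-h^\circ)$ in three parts.

- By Lemma 1, $\|\mathsf N(y-\tilde f)\|^2=O_P(j+j^{1+\gamma}n^{-b}\log n)$.
- For each bounded part $v$, Talagrand's inequality (Bousquet, 2002) gives $\|\mathsf Nv\|\lesssim\sqrt j+\sqrt t+tJ^{-1/2}$ with probability at least $1-\exp(-t)$. Here the mean is $O(\sqrt j)$, the weak variance is $O(1)$, and the summands are $O(J^{-1/2})$. A union bound gives $\max_{\mathcal T'}\|\mathsf Nv\|^2=O_P(j)$.
- By (1) and Lemma 1, with $V\asymp j^{1+\gamma}$ and $U\lesssim1$, we have $\|\mathsf NP_j\|_{L_2\to\mathcal I}^2=O_P(j^{1+\gamma}\log n)$. So $\max_{\mathcal T'}\|\mathsf NP_jq\|^2=O_P(j^{1+\gamma}n^{-b}\log^2n)$.

By the choice of $j$, all three are $O_P(nj^{-a})$.

By (2) and (3), the net point closest to $f_0-\tilde f$ has objective value $O_P(nj^{-a})$, and hence so does $\hat h$. Since $\|\hat f-f_0\|_{(b)}\le4R$, (2) and (3) then give $\|E(\hat f-f_0)\|_2^2=O_P(j^{-a})$. Finally, by Assumption 3,
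$$\|\hat f-f_0\|_2^2\lesssim j^{2p}\|E(\hat f-f_0)\|_2^2+j^{-b}=O_P(j^{-b}).\qquad∎$$

## References

- Baquet, G. and Van Bever, G. (2026). Nonparametric instrumental kernel regression: the well- and misspecified setting under general link conditions. arXiv:2611.21391.
- Bousquet, O. (2002). A Bennett concentration inequality and its application to suprema of empirical processes. *C. R. Math.* 334.
- Chen, X. and Reiss, M. (2011). On rate optimality for ill-posed inverse problems in econometrics. *Econometric Theory* 27.
- Dikkala, N., Lewis, G., Mackey, L. and Syrgkanis, V. (2020). Minimax estimation of conditional moment models. *NeurIPS*.
- Fischer, S. and Steinwart, I. (2020). Sobolev norm learning rates for regularized least-squares algorithms. *JMLR* 21.
- Han, Q. and Wellner, J. (2019). Convergence rates of least squares regression estimators with heavy-tailed errors. *Ann. Statist.* 47.
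- Kankanala, S. (2023). On Gaussian process priors in conditional moment restriction models. arXiv:2311.00662.
- Kato, K. (2013). Quasi-Bayesian analysis of nonparametric instrumental variables models. *Ann. Statist.* 41.
- Li, Y. and Neykov, M. (2026). Minimaxity in robust nonparametric regression: from heavy-tailed to sub-Gaussian assumptions. arXiv:2611.17744.
- Mendelson, S. (2002). Geometric parameters of kernel machines. *COLT*.
- Meunier, D., Li, Z., Christensen, T. and Gretton, A. (2024). Nonparametric instrumental regression via kernel methods is minimax optimal. arXiv:2411.19653.
- Minsker, S. (2017). On some extensions of Bernstein's inequality for self-adjoint operators. *Statist. Probab. Lett.* 127.
- Rosa, P. (2025). $L^2$-posterior contraction rates for Gaussian process and random series priors in Bayesian nonparametric regression models. arXiv:2512.20503.
- Srebro, N., Sridharan, K. and Tewari, A. (2010). Smoothness, low noise and fast rates. *NeurIPS*.
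- Steinwart, I. (2019). Convergence types and rates in generic Karhunen–Loève expansions with applications to sample path properties. *Potential Anal.* 51.
- Tropp, J. (2015). An introduction to matrix concentration inequalities. *Found. Trends Mach. Learn.* 8.
- Wang, L., Brown, L., Cai, T. and Levine, M. (2008). Effect of mean on variance function estimation in nonparametric regression. *Ann. Statist.* 36.
- Wang, Z., Zhou, Y., Ren, T. and Zhu, J. (2021). Quasi-Bayesian dual instrumental variable regression. arXiv:2106.08750.
- Wang, Z., Zhou, Y. and Zhu, J. (2022). Fast instrument learning with faster rates. *NeurIPS*.
- Zhang, H., Li, Y., Lu, W. and Lin, Q. (2023). On the optimality of misspecified kernel ridge regression. *ICML*.
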